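\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Principal components of large neuronal networks with community structure: critical localization and a transition at firing rate $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvectors of the stationary firing covariance matrix of $n$ binary neurons that interact through signed weights of order $1/n$ on a dense stochastic block model, with a fixed number of communities and edge probabilities in $(0,1)$. We prove that:
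(i) a typical eigenvector with eigenvalue $E$ is carried by about $N=(|1-4E|+1/n)^{-1}$ neurons, up to constants and a factor $N^\varepsilon$. It thus involves boundedly many neurons unless their firing rate approaches $1/2$, and $n^{1-o(1)}$ neurons at rate $1/2$;
(ii) near the limiting variance of a community that satisfies an explicit non-degeneracy condition, the eigenvectors and the eigenvalues at scale $n^{-3/2}$ converge to those of a critical Rosenzweig--Porter operator with a rank-one term. When the synaptic inputs are commensurable, convergence is along subsequences and the parameters of the limit are modulated by a theta function;
(iii) the limit has level repulsion, and each of its eigenvectors has mass asymptotic to $c/J$ outside its first $J$ coordinates, for a random $c>0$.
For generic parameters, the covariance matrix therefore lies at the critical point of a localization transition without any tuning.
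\end{abstract}

\section{Introduction}

\subsection{Model and problem statement}

We consider the network of spiking neurons introduced by Coelho, Figueiredo, Iacobelli, Ost and Pinto \cite{CFIOP}. Its $n$ neurons are divided into $k$ communities $C_1,\dots,C_k$. Given the spikes $X_{t-1}\in\{0,1\}^n$, the neurons fire independently at time $t$, neuron $i$ with probability
\begin{equation}\label{eq:dyn}
\lambda+(BX_{t-1})_i .
\end{equation}
The weights $B_{ij}$ are independent and of order $1/n$, and their laws depend on the communities of $i$ and $j$. Given $B$, the stationary chain has a vector $m$ of firing rates and a synchronous covariance matrix $\Sigma$.

It is shown in \cite{CFIOP} that the rates in $C_a$ are close to a constant $\bar m_a$, and that $\Sigma$ is close to a deterministic matrix. That matrix is the sum of a block-constant matrix and a diagonal matrix with entries $\xi_a=\bar m_a(1-\bar m_a)$. Up to logarithms, the error is $n^{-1/2}$ on the diagonal and $n^{-3/2}$ off the diagonal.

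The covariance of a neuronal population is usually read through its principal components, that is, its eigenvectors. The deterministic matrix has $k$ collective modes, which are constant on communities. The rest of its spectrum consists of the numbers $\xi_a$ with multiplicities $|C_a|-1$. Hence the other $n-k$ eigenvectors of $\Sigma$ are selected by the error terms.

{\it Problem statement}. What do these principal components look like? Is each of them carried by one neuron, by a few, or by a whole community?

\subsection{Overview of the main results}

The two errors above differ by a factor $n$. So the random part of a covariance is comparable to the gap between consecutive variances. This is the scaling at which a diagonal matrix plus mean-field noise, the Rosenzweig--Porter model, passes from localized to extended eigenvectors. Moreover, the variance $m_i(1-m_i)$ of a binary neuron is flat at $m_i=1/2$, so the gaps close near this rate.

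Theorem \ref{thm:size} measures the effect. It shows that a typical principal component of community $C_a$ is carried by about
\[
N_a=\big(|1-2\bar m_a|+n^{-1/2}\big)^{-2}
\]
neurons. The upper bound on this size is $O(N_a)$, and the lower bound is of order $N_a^{1-\varepsilon}$. The result is uniform in $\lambda$, so it covers the whole range from bounded size to size $n$.

Theorem \ref{thm:limit} identifies the local limit for a non-degenerate community with $\bar m_a\ne1/2$. The limit is an infinite random matrix with Poisson points on the diagonal, Gaussian entries off the diagonal, and a rank-one term left by the collective modes. Theorem \ref{thm:crit} shows that its eigenvectors are square summable with a power-law tail, and that its eigenvalues repel. All these results concern the population covariance, not its estimate from a finite recording.

There are two difficulties. First, the diagonal and the off-diagonal entries of $\Sigma$ are functions of the same weights. We decouple them by a Fourier estimate that resolves a firing rate at scale $n^{-3/2}$, far below the effect $1/n$ of one synapse. Second, the influence of neurons with distant variances is not absolutely summable. We remove these neurons by Schur complements along doubly exponential scales.

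\subsection{Related work}

The closest results on this model are the entrywise approximations in \cite{CFIOP} and, for a related homogeneous model, in \cite{CO}. Covariance spectra of random rate networks with weights of order $n^{-1/2}$ are computed in \cite{HS}, and the dimension of their activity in \cite{CAL}. These works describe the global distribution of the eigenvalues. We know of no earlier result on the localization of the eigenvectors of $\Sigma$ or on its local spectrum.

The Rosenzweig--Porter model goes back to \cite{RP}, and its phase diagram to \cite{KKCA}. Poisson statistics below the critical coupling are proved in \cite{vSW1}, and Wigner--Dyson statistics above it in \cite{LSY}. The intermediate eigenvectors are described in \cite{vSW2,Ben}; see \cite{CEH,FSS} for recent developments. At the critical coupling, the two-point function of the complex Gaussian model was computed in \cite{KS}. Rank-one perturbations of a Poisson spectrum are studied in \cite{BGS,ASW}. In the Rosenzweig--Porter model the noise is independent of the diagonal, and its strength is a free parameter. Here the two are dependent, and the dynamics imposes the critical strength.

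We borrow several ideas. Weak-type bounds for Stieltjes transforms are classical in localization theory; see \cite{AW}. Iterated Schur complements are in the spirit of \cite{BFS}. The proof of repulsion refines the spectral averaging of Wegner \cite{Weg} and Minami \cite{Min}, and one step uses the negative second moment identity of \cite{TV}.

\subsection{Outline of the paper}

Section \ref{sec:model} defines the model and states two auxiliary results. Section \ref{sec:main} states the main results. The proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Definitions and notation}

Let $|C_a|=\alpha_an$, with $k$ and $\alpha_a>0$ fixed. The letters $a,b$ denote communities, and $i,j,l$ denote neurons. Fix $\beta\in[0,1]$, intensities $\mu_a,\mu_{\nsim}>0$ and edge probabilities $p_a,q\in(0,1)$. Put $(\mu_{ab},p_{ab})=(\mu_a,p_a)$ if $a=b$, and $(\mu_{\nsim},q)$ otherwise. For $i\in C_a$ and $j\in C_b$, the independent weights $w_{ij}$ equal $\mu_{ab}$, $-\mu_{ab}$ and $0$ with probabilities $p_{ab}\beta$, $p_{ab}(1-\beta)$ and $1-p_{ab}$. Let $B=(w_{ij}/n)$, which is the matrix $A^\top$ of \cite{CFIOP}. As there, we assume throughout that
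\begin{equation}\label{eq:M}
M:=\max_a\sum_b\alpha_b\mu_{ab}p_{ab}<\lambda\wedge(1-\lambda).
\end{equation}

A matrix $B$ is \emph{admissible} if its rows have $\ell^1$ norm less than $\lambda\wedge(1-\lambda)$. For such a matrix, \eqref{eq:dyn} has a unique stationary law. Conditioning on the previous time step gives \cite[Propositions 2.1 and G.1]{CFIOP}
\begin{equation}\label{eq:exact}
m=\lambda\one+Bm,\qquad \Sigma=V+d_0(B\Sigma B^\top),
\end{equation}
where $V=\diag(v)$, $v_i=m_i(1-m_i)$, and $d_0$ sets the diagonal to zero.

Let $\mathcal W_{ab}$ and $\sigma_{ab}^2>0$ be the mean and the variance of $w_{ij}$, and let $W=\mathcal W\diag(\alpha)$. Define
\[
\bar m_a=\lambda\big((\Id-W)^{-1}\one\big)_a,\qquad \xi_a=\bar m_a(1-\bar m_a),\qquad s_a^2=\sum_b\alpha_b\sigma_{ab}^2\bar m_b^2,
\]
and let $\Psi$ solve $\Psi-W\Psi W^\top=W\diag(\xi_b/\alpha_b)W^\top$. We also view $\bar m$ and $\xi$ as vectors in $\mathbb R^n$ that are constant on communities. With $U$ the $n\times k$ membership matrix, put
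\[
\bar B=\Ex B=U\mathcal WU^\top/n,\quad Z=B-\bar B,\quad \bar V=\diag(\xi_i),\quad \bar\Sigma=\bar V+U\Psi U^\top/n .
\]
The equation for $\Psi$ says that $\bar\Sigma=\bar V+\bar B\bar\Sigma\bar B^\top$. On the normalized indicators of the communities, $\bar\Sigma$ acts as the $k\times k$ matrix
\[
\mathcal K=\diag(\xi_a)+\diag(\alpha)^{1/2}\Psi\diag(\alpha)^{1/2}.
\]

\medskip
{\it General notation.} For a matrix $Q$, we write $Q_i$ for its $i$-th row, and $\|Q\|$ and $\|Q\|_F$ for its operator and Frobenius norms. The sum and the maximum of the $|Q_{ij}|$ are $\|Q\|_1$ and $\|Q\|_{\max}$. The basis vectors are $\mathbf e_i$. The symbols $\Ex_i$ and $\Ex_S$ denote integration over row $i$ of $B$ and over the rows in $S$. Constants $C,c>0$ are independent of $n$, and uniform for $\lambda$ in compact subsets of $(M,1-M)$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability smaller than every power of $n$. We write $X\prec y$, or $X=O_\prec(y)$, if $|X|\le n^\varepsilon y$ w.o.p.\ for every $\varepsilon>0$. We write $X=O_*(y)$ if $X$ has $L^p$ norm at most $C_py$ for every $p$; this implies $X\prec y$. Both notions are uniform in the indices. Finally, $O_P$ denotes boundedness in probability.

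W.o.p., $B$ is admissible \cite[Lemma 3.1]{CFIOP} and $\|Z\|\le Cn^{-1/2}$ \cite[Theorem 4.4.5]{Ver}. We work on this event. A quantity built from some of the rows is set to zero when those rows violate these bounds, so it stays independent of the other rows. We discard complements of w.o.p.\ events from expectations of polynomially bounded variables without comment.

We use two standard facts freely. A polynomial of bounded degree in the weights has $L^p$ norm at most $C_p$ times its $L^2$ norm \cite[Chapter 10]{OD}. For a deterministic $Q$, the variance of $Z_iQZ_i^\top$ is at most $Cn^{-4}\|Q\|_F^2$.

\subsection{Auxiliary results}

The first lemma identifies the error terms of \cite{CFIOP}. Let $m^{(i)}$ and $\Sigma^{(i)}$ be the rates and the covariance when the row $B_i$ is replaced by $\bar B_i$. Put
\[
g=Z\bar m,\qquad \gamma_i=Z_im^{(i)},\qquad \Gamma=Z\bar\Sigma U\mathcal W,\qquad \delta_a=|1-2\bar m_a|+n^{-1/2}.
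\]
The variables $g_i$, $\gamma_i$ and $\Gamma_{ib}$ are $O_*(n^{-1/2})$. The sums of $g_i$ and of $\Gamma_{ib}$ over a community are $O_*(1)$, by independence of the rows.

\begin{lemma}\label{lem:exp}
Let $i\in C_a$, $j\in C_b$ and $i\ne j$.
\begin{itemize}
\item[(a)] $m_i=\bar m_a+g_i+O_*(1/n)$.
\item[(b)] Both $|m_j-m_j^{(i)}|$ and $|m_i-m_i^{(i)}-\gamma_i|$ are at most $C|\gamma_i|/n$. Moreover, $|\Sigma_{ij}|\le C/n$ and
\[
\|\Sigma-\Sigma^{(i)}\|_1=O_*(n^{-1/2}),\qquad \|\Sigma-\Sigma^{(i)}\|_F=O_*(\delta_an^{-1/2}).
\]
\item[(c)] $\Sigma_{ij}=(\Psi_{ab}+\Gamma_{ib}+\Gamma_{ja})/n+(Z\bar VZ^\top)_{ij}+O_*(n^{-2})$.
\end{itemize}
\end{lemma}

The second lemma says that prescribing the input of a neuron very precisely does not inflate low-degree polynomials of its weights.

\begin{lemma}\label{lem:four}
Let $S\subset C_a$ have bounded size. Let $\mathbf c\in\mathbb R^n$ have bounded entries, depend only on the rows outside $S$, and satisfy $\mathbf c_j=\bar m_j+g_j+O_\prec(1/n)$ for $j\notin S$. For $i\in S$, put $D(t)=\sum_j(1-|\Ex_i\ee^{\ii t\mathbf c_jw_{ij}}|^2)$. Fix $K\ge1$. Then w.o.p.\ the following bounds hold, for all polynomials $F$ of bounded degree in the rows of $S$ and all intervals $J$.
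\begin{itemize}
\item[(a)] $D(t)\ge c_K\big(t^2+n\dist(t\mu_a\bar m_a,2\pi\mathbb Z)^2\big)$ for $|t|\le K\sqrt n$.
\item[(b)] $\big|\Ex_S\big[F\prod_{i\in S}\ee^{\ii t_i\langle w_i,\mathbf c\rangle}\big]\big|\le C(\Ex_S|F|^2)^{1/2}\prod_{i\in S}\ee^{-D(t_i)/4}$.
\item[(c)] $\Ex_i\big[|F|^2;\ \langle w_i,\mathbf c\rangle\in J\big]\le Cn^{-1/2}(|J|+n^{-1/2})\,\Ex_i|F|^2$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:aux}.

\section{Main results}\label{sec:main}

\subsection{The size of a typical principal component}

Let $(E_\nu,\psi_\nu)_{\nu\le n}$ be orthonormal eigenpairs of $\Sigma$. Given $B$, choose $\nu$ uniformly, and then choose a neuron $i$ with probability $\psi_\nu(i)^2$. Put $E=E_\nu$ and $\mathsf p=\psi_\nu(i)^2$. If $\psi_\nu$ is spread evenly over $N$ neurons, then $\mathsf p=1/N$.

\begin{theorem}\label{thm:size}
Let $N=(|1-4E|+1/n)^{-1}$. For every $\varepsilon>0$ and every compact set $\mathcal I\subset(M,1-M)$,
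\[
\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \inf_{\lambda\in\mathcal I}\ \Pb\Big(\frac1{KN}\le \mathsf p\le \frac K{N^{1-\varepsilon}}\Big)=1 .
\]
The same holds with $N$ replaced by $N_a=\delta_a^{-2}$, where $C_a$ is the community of $i$.
\end{theorem}

If the parameters are fixed and no $\bar m_a$ equals $1/2$, most principal components thus have most of their mass on boundedly many neurons. If $|\bar m_a-1/2|=n^{-\theta}$ with $0<\theta<1/2$, those of $C_a$ occupy $n^{2\theta+o(1)}$ neurons. If $\bar m_a=1/2$, they occupy $n^{1-o(1)}$ neurons. The proof is in Appendix \ref{app:size}.

\subsection{The local limit}

Fix $\rho,\tau>0$ and $h\in\mathbb R$. Let $(x_j)_{j\ge1}$ be a Poisson process of intensity $\rho$ on $\mathbb R$, listed by increasing $|x_j|$. Let $Y$ be an independent symmetric array with zero diagonal and independent $\mathcal N(0,\tau^2)$ entries above it. On the indices with $|x_j|\le R$, define
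\[
\mathcal H_R=\diag(x)+Y+h^{-1}\one\one^\top-\tau^2h\,\Id .
\]
For $h=0$, this means the compression of $\diag(x)+Y$ to $\one^\perp$. We extend all resolvents by zero to $\ell^2(\mathbb N)$. Let $L_r=2^{2^r}$.

\begin{proposition}\label{prop:exist}
Almost surely, for all $z$ with $\im z>0$, the resolvent $(\mathcal H_{L_r}-z)^{-1}$ converges in norm as $r\to\infty$ to a compact operator of infinite rank,
\[
G_{\rho,h,\tau}(z)=\sum_\nu\frac{\psi_\nu^\infty(\psi_\nu^\infty)^\top}{E^\infty_\nu-z},
\]
where the $E_\nu^\infty$ are real and the $\psi_\nu^\infty$ are orthonormal.
\end{proposition}

Let $\mathcal K^{(a)}$ be $\mathcal K$ without row and column $a$. We call $C_a$ \emph{regular} if $\bar m_a\ne1/2$, if $\xi_a\ne\xi_b$ for all $b\ne a$, and if $\xi_a$ is an eigenvalue of neither $\mathcal K$ nor $\mathcal K^{(a)}$. For a regular community, put $d=1-2\bar m_a$ and let $\mathsf f$ be the density of $\mathcal N(0,d^2s_a^2)$. We look at the spectrum near $E^{(n)}=\xi_a+e_n/\sqrt n$, where $e_n\to e\in\mathbb R$. Define
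\[
\rho_0=\alpha_a\mathsf f(e),\qquad h_0=\alpha_a\,\mathrm{p.v.}\!\int\frac{\mathsf f(t)}{t-e}\,dt,\qquad \tau^2=\sum_b\alpha_b\sigma_{ab}^4\xi_b^2 .
\]

A correction appears when the inputs $\mu_{ab}\bar m_b$, $b\le k$, are commensurable. Let $\mathcal L$ be the discrete group of real $t$ such that $t\mu_{ab}\bar m_b\in2\pi\mathbb Z$ for all $b$. Let $y$ be the solution near $\bar m_a$ of $y(1-y)=E^{(n)}+\Psi_{aa}/n$. Put $\varsigma^2=\sum_b\alpha_b\sigma_{ab}^2s_b^2$ and
\[
\Phi_n=n(\lambda-y)+\sum_b\mathcal W_{ab}\sum_{j\in C_b}(m_j-\bar m_b),\qquad
\vartheta_n=\sum_{t\in\mathcal L:\ td>0}\ee^{\ii t\Phi_n-t^2\varsigma^2/2}.
\]
The variables $\vartheta_n$ are bounded. By Poisson summation, $1+2\re\vartheta_n\ge c$.

\begin{theorem}\label{thm:limit}
Let all parameters be fixed, and let $C_a$ be regular. The neurons can be ordered, depending on $B$, so that the following holds. Along any subsequence on which $\vartheta_n$ converges in law to some $\vartheta$, and for $\im z>0$,
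\[
\big(n^{3/2}(\Sigma-E^{(n)})-z\big)^{-1}\longrightarrow G_{\rho,h,\tau}(z),\qquad \rho=\rho_0(1+2\re\vartheta),\quad h=h_0+2\pi\rho_0\im\vartheta .
\]
The convergence is in law for the operator norm, and the limit is sampled conditionally on $\vartheta$. If $\mathcal L=\{0\}$, the whole sequence converges to $G_{\rho_0,h_0,\tau}(z)$.
\end{theorem}

\begin{remark}
Let $\beta\ne1/2$. If $k=1$, regularity only means $\bar m_1\ne1/2$, and $\mathcal L$ is never trivial. If $k\ge2$, then for almost every choice of intensities satisfying \eqref{eq:M}, all communities are regular and have $\mathcal L=\{0\}$. Indeed, regularity asks that finitely many rational functions of the intensities do not vanish. None of them is identically zero, because at $\mu_{\nsim}=0$ each $\xi_b$ is a non-constant function of $\mu_b$ alone and $\mathcal K=\diag(\xi_b/(1-W_{bb}^2))$. The ratio $\mu_{\nsim}\bar m_b/(\mu_a\bar m_a)$ is a non-constant rational function, so it is irrational almost everywhere. Communities with equal limiting variances are covered by Theorem \ref{thm:size}, but not by Theorem \ref{thm:limit}.
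\end{remark}

\subsection{Consequences for eigenvalues and eigenvectors}

\begin{theorem}\label{thm:crit}
Fix $\rho,\tau>0$ and $h\in\mathbb R$.
\begin{itemize}
\item[(a)] In any bounded interval, the expected number of pairs $\nu\ne\nu'$ with $|E_\nu^\infty-E^\infty_{\nu'}|\le s$ is $o(s)$ as $s\to0$. In particular, the spectrum is simple, and it is not a Poisson process.
\item[(b)] Almost surely, for every $\nu$, the limit $\lim_{J\to\infty}J\sum_{j>J}\psi_\nu^\infty(j)^2$ exists and lies in $[4\rho^2\tau^2,\infty)$.
\end{itemize}
\end{theorem}

Since the limiting spectrum is simple, Theorem \ref{thm:limit} implies that the points $n^{3/2}(E_\nu-E^{(n)})$ converge to $(E_\nu^\infty)$, jointly with their eigenvectors in $\ell^2$, up to sign. So these principal components keep all their mass in the limit, although none of the limits has finite support. Proposition \ref{prop:exist} and Theorems \ref{thm:limit} and \ref{thm:crit} are proved in Appendices \ref{app:elim}, \ref{app:limit} and \ref{app:crit}, respectively.

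\appendix

\section{Proofs of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
The rows of $B$ have $\ell^1$ norm at most $1/2$, so $G=(\Id-B)^{-1}$ satisfies $\|G-\Id\|_{\max}\le C/n$.

(a) Since $\bar m=\lambda\one+\bar B\bar m$, we have $m-\bar m=g+GBg$. The $g_l$ with $l\ne j$ are centred, independent, and independent of $B_j$. Hence $(Bg)_j=O_*(1/n)$.

(b) The claims on the rates follow from $m-m^{(i)}=\gamma_iG\mathbf e_i$. Let $\mathcal TQ=d_0(BQB^\top)$. Then $\|\mathcal TQ\|_{\max}$ is bounded both by $Cn^{-2}\|Q\|_1$ and by $\|Q\|_{\max}/4$. Therefore
\begin{equation}\label{eq:prop}
Q-\mathcal TQ=R\quad\Longrightarrow\quad\|Q-R\|_{\max}\le Cn^{-2}\|R\|_1 .
\end{equation}
Taking $R=V$ gives $|\Sigma_{ij}|\le C/n$, so $\|\Sigma\|\le C$. The same holds for $\Sigma^{(i)}$. For $Q=\Sigma-\Sigma^{(i)}$, the only non-zero entries of $R$ are, with $j\neq i$,
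\[
R_{ii}=v_i-v_i^{(i)}=O_*(\delta_an^{-1/2}),\quad R_{jj}=O_*(n^{-3/2}),\quad R_{ij}=R_{ji}=Z_i\Sigma^{(i)}B_j^\top=O_*(n^{-3/2}).
\]
Now \eqref{eq:prop} gives both norm bounds.

(c) For $Q=\Sigma-\bar\Sigma$, the matrix $R$ has entries
\[
R_{ii}=(1-2\bar m_a)g_i+O_*(1/n),\qquad R_{ij}=(\Gamma_{ib}+\Gamma_{ja})/n+(Z\bar\Sigma Z^\top)_{ij}=O_*(n^{-3/2}).
\]
The entries of $ZU$ are $O_*(n^{-1/2})$, so replacing $\bar\Sigma$ by $\bar V$ in $(Z\bar\Sigma Z^\top)_{ij}$ costs $O_*(n^{-2})$. It remains to show that
\[
(\mathcal TQ)_{ij}=B_iQZ_j^\top+Z_iQ\bar B_j^\top+\bar B_iQ\bar B_j^\top=O_*(n^{-2}).
\]
By \eqref{eq:prop}, $Q_{ii}=O_*(n^{-1/2})$ and $Q_{ij}=O_*(n^{-3/2})$, so $\|B_iQ\|=O_*(1/n)$. In the first term, replace $Q$ by $\Sigma^{(j)}-\bar\Sigma$, at a cost $O_*(n^{-5/2})$ by (b). The vector $B_i(\Sigma^{(j)}-\bar\Sigma)$ is independent of $Z_j$ and has norm $O_*(1/n)$. So the first term is $O_*(n^{-2})$, and the same argument bounds the second.

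The third term is $(\mathcal WQ'\mathcal W)_{ab}/n^2$, where $Q'=U^\top QU$. Summing $Q=R+\mathcal TQ$ over blocks gives $Q'=U^\top RU+W^\top Q'W+O_*(1)$. Here $U^\top RU=O_*(1)$, by the bounds on the sums of $g_i$ and $\Gamma_{ib}$, and because $\|Z^\top U\|\le C$. Since $W$ has spectral radius less than $1$, we get $Q'=O_*(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
(a) Write $[x]=\dist(x,2\pi\mathbb Z)$. Two independent copies of $w_{ij}$ differ by $\mu_{ab}$ with positive probability, so
\begin{equation}\label{eq:Dlow}
D(t)\ge c\sum_b\sum_{j\in C_b}[t\mu_{ab}\mathbf c_j]^2 .
\end{equation}
Let $\theta=1/(3K\mu_a)$. The variables $\sqrt ng_j$, $j\in C_a$, are i.i.d.\ and asymptotically $\mathcal N(0,s_a^2)$. Hence w.o.p.\ there are $c_Kn$ disjoint pairs $j,l\in C_a$ with $\sqrt n(\mathbf c_j-\bar m_a)\in[0,\theta]$ and $\sqrt n(\mathbf c_l-\bar m_a)\in[2\theta,3\theta]$. For each pair, $\mu_a|t|(\mathbf c_l-\mathbf c_j)\le1$, so
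\[
[t\mu_a\mathbf c_j]+[t\mu_a\mathbf c_l]\ge\mu_a\theta|t|/\sqrt n,\qquad [t\mu_a\bar m_a]\le[t\mu_a\mathbf c_j]+\mu_a\theta|t|/\sqrt n .
\]
Summing the squares over the pairs proves (a).

(b) Split each factor $\ee^{\ii t_i\mathbf c_jw_{ij}}$ into its mean $\phi_{ij}$ and a centred part, and expand the product. The resulting terms are orthogonal, and $F$ is orthogonal to those with more than $\deg F$ centred factors. The other terms have total squared norm $\Pb(\mathsf X\le\deg F)$, where $\mathsf X$ is a sum of independent Bernoulli variables with means $1-|\phi_{ij}|^2$. This is at most $\ee^{\deg F}\Ex\ee^{-\mathsf X}\le C\prod_i\ee^{-D(t_i)/2}$. Now apply the Cauchy--Schwarz inequality.

(c) Majorize the indicator of $J$ by a non-negative function with integral at most $C(|J|+n^{-1/2})$ and Fourier transform supported in $[-\sqrt n,\sqrt n]$. Apply Fourier inversion, and use (b) for the single row $i$ and the polynomial $|F|^2$. The claim follows because $(\Ex_i|F|^4)^{1/2}\le C\Ex_i|F|^2$ and, by (a), $\int_{|t|\le\sqrt n}\ee^{-D(t)/4}dt\le Cn^{-1/2}$.
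\end{proof}

\section{The size of a typical principal component}\label{app:size}

Here we prove Theorem \ref{thm:size}. It suffices to consider an arbitrary sequence $\lambda_n\in\mathcal I$, and we may pass to subsequences. The sampled neuron is uniform and independent of $B$, and we condition it to lie in $C_a$. In this appendix
\[
\delta=\delta_a,\qquad N=\delta^{-2},\qquad \omega=\delta n^{-1/2},\qquad \eta_1=\omega/n,\qquad \eta_2=N\eta_1 .
\]
Thus $\omega$ is the spread of the variances and $\eta_1$ is their spacing. Note that $\omega\eta_2=n^{-2}$, $1/n\le\omega\le\delta^2$ and $n^{-3/2}\le2\eta_2$. We may assume that $N$ and $\sqrt n\,\delta$ converge in $(0,\infty]$.

\medskip\noindent
\emph{Step 1: removing the collective modes.} Let $H=\Sigma-\bar B\Sigma B^\top-Z\Sigma\bar B^\top$ and $u_j=H_{jj}$. By \eqref{eq:exact}, $H=\diag(u)+d_0(Z\Sigma Z^\top)$, and $\|H-V\|\le C/n$. For $\im z=\eta>0$, let
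\[
\chi_z(x)=\eta^2/|x-z|^2=\eta\im(x-z)^{-1}.
\]
The matrix $\Sigma-H$ has rank at most $2k$. So $\chi_z(\Sigma)-\chi_z(H)$ has rank at most $4k$ and norm at most $1$, and
\begin{equation}\label{eq:rank}
\sum_i|\chi_z(\Sigma)_{ii}-\chi_z(H)_{ii}|\le4k .
\end{equation}
For $i\in C_a$ we have $\|(H-\xi_a)\mathbf e_i\|=O_*(\omega)$. Using \eqref{eq:rank} with $z=\xi_a+\ii K\omega$, we get $|E-\xi_a|=O_P(\omega)$. Now $1-4\xi_a=(1-2\bar m_a)^2$ and $4K\omega\le\delta^2/4+16K^2/n$. Hence $(|1-4E|+1/n)/\delta^2$ and its inverse are $O_P(1)$, and it suffices to prove the theorem for $N=\delta^{-2}$.

\medskip\noindent
\emph{Step 2: isolating one row.} Fix $i\in C_a$. Let $\tilde H$ be obtained from $H$ by replacing $\Sigma$ with $\Sigma^{(i)}$ in $d_0(Z\Sigma Z^\top)$ and in every $u_j$ with $j\ne i$. By Lemma \ref{lem:exp}(b), $H-\tilde H$ is the diagonal matrix with entries $(v_j-v_j^{(i)})1_{j\ne i}$, up to $O_*(\eta_1)$ in norm. In particular, $\|H-\tilde H\|=O_*(n^{-3/2})$.

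We also need a relative bound. We have $|v_j-v_j^{(i)}|\le C|\gamma_i|n^{-1}(|1-2m_j|+1/n)$. Suppose that $|\re z-\xi_a|\le R\omega$ with $R\ge1$. Since $(1-2m_j)^2=1-4v_j$,
\[
|1-2m_j|\le C\sqrt R\,\delta+|v_j-\re z|/\delta .
\]
Moreover, $\|(V-\re z)(H-z)^{-1}\|\le1+C/(n\eta)$. So, simultaneously for all such $z$,
\begin{equation}\label{eq:rel}
\|(H-\tilde H)(H-z)^{-1}\|\le O_*(1)\,\big(\sqrt R\,\eta_1/\eta+1/n\big).
\end{equation}
When this norm is at most $1$, the resolvent identity gives $\chi_z(H)\le4\chi_z(\tilde H)$ as quadratic forms.

Let $H'$ be $\tilde H$ without row and column $i$, and let $O$ be $Z\Sigma^{(i)}$ without row $i$. Both are independent of $Z_i$, and $\|O\|\le Cn^{-1/2}$. Schur's formula gives
\begin{equation}\label{eq:schur}
(\tilde H-z)^{-1}_{ii}=\frac1{u_i-z-\mathcal S(z)},\qquad \mathcal S(z)=Z_iO^\top(H'-z)^{-1}OZ_i^\top .
\end{equation}
Put $m_i'=m_i^{(i)}+\gamma_i$ and $u_i'=m_i'(1-m_i')-\bar B_i\Sigma^{(i)}\bar B_i^\top$. Then $u_i-u_i'=O_*(n^{-3/2})$. We claim that there is an event $\mathcal G$, of probability tending to $1$, such that w.o.p.
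\begin{equation}\label{eq:dens}
\Ex_i\big[|F|^2;\ \mathcal G,\ u_i'\in J\big]\le C\,\frac{|J|}\omega\,\Ex_i|F|^2
\end{equation}
for all intervals with $|J|\ge\eta_2$ and all polynomials $F$ of bounded degree in row $i$. If $\sqrt n\,\delta$ is bounded, then $\eta_2\ge c\omega$ and the claim is trivial. Otherwise take $\mathcal G=\{|m_i'-\bar m_a|\le\delta/8\}$. In this range, $x(1-x)$ has slope at least $\delta/2$ in absolute value. So $u_i'\in J$ confines $\langle w_i,m^{(i)}\rangle$ to an interval of length $2n|J|/\delta$, and Lemma \ref{lem:four}(c) applies.

\medskip\noindent
\emph{Step 3: the lower bound on $\mathsf p$.} Fix a large $L$, put $\eta=L\eta_2$, and consider the grid $\eta\mathbb Z+\ii\eta$. The function $\Ex_i\mathcal S$ is the Stieltjes transform of a positive measure of mass at most $Cn^{-2}$. The nontangential maximal function of such a transform exceeds $t$ on a set of length at most $C\cdot\mathrm{mass}/t$ \cite[Chapters I and III]{Gar}. Therefore $|\Ex_i\mathcal S|>\eta/\sqrt L$ at no more than $Cn^{-2}\sqrt L/\eta^2$ grid points. By \eqref{eq:dens}, the grid point $z$ nearest to $u_i'$ is one of these with probability at most $C/\sqrt L+o(1)$.

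The conditional variance of $\mathcal S$ at a grid point $z'$ is at most $Cn^{-6}\|(H'-z')^{-1}\|_F^2$. These variances sum to at most $Cn^{-5}/\eta^2$. By \eqref{eq:dens} and Chebyshev's inequality, $|\mathcal S-\Ex_i\mathcal S|>\eta/\sqrt L$ at the point $z$ with probability at most
\[
CLn^{-5}/(\omega\eta^3)+o(1)\le C/L^2+o(1).
\]
Thus, outside an event of probability $C/\sqrt L+o(1)$, we have $|\mathcal S(z)|\le2\eta/\sqrt L$ and $\|H-\tilde H\|+|u_i-u_i'|\le\eta$. The vector $\phi=\mathbf e_i-(H'-z)^{-1}OZ_i^\top$ satisfies
\[
(\tilde H-z)\phi=(u_i-z-\mathcal S(z))\mathbf e_i,\qquad \|\phi-\mathbf e_i\|^2=\im\mathcal S(z)/\eta\le2/\sqrt L .
\]
Hence $\|(H-u_i')\phi\|\le C\eta$, and
\begin{equation}\label{eq:loc}
\big\langle\mathbf e_i,\,1\{|H-u_i'|>L^2\eta_2\}\,\mathbf e_i\big\rangle\le C/\sqrt L\quad\text{with probability at least }1-C/\sqrt L-o(1).
\end{equation}

To pass from $H$ to $\Sigma$, cover $[\xi_a-L\omega,\xi_a+L\omega]$ by a grid of spacing $L^2\eta_2$ at height $L^3\eta_2$. It has at most $Cn/L$ points. The point $z_i$ of this grid nearest to $u_i'$ satisfies $\chi_{z_i}(H)_{ii}\ge1-C/\sqrt L$, with probability as in \eqref{eq:loc}. Summing \eqref{eq:rank} over the grid shows that $1-\chi_{z_i}(\Sigma)_{ii}$ has mean at most $C/\sqrt L+o(1)$ for the sampled neuron. Therefore $|E-u_i|=O_P(\eta_2)$.

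Fix $K$. The entries $\tilde H_{jj}$, $j\ne i$, are independent of row $i$. By \eqref{eq:dens} with $F=1$, the number of $j$ with $|u_j-u_i|\le2K\eta_2$ is therefore $O_P(n\eta_2/\omega)=O_P(N)$. Call $i$ \emph{uncrowded} if this number is at most $K'N$. For each $\nu$, at most $K'N$ uncrowded neurons satisfy $|u_i-E_\nu|\le K\eta_2$. Among these pairs $(\nu,i)$, those with $\psi_\nu(i)^2\le t/N$ have total probability at most $CK't$. Choosing $K$ and then $K'$ large, and then $t$ small, we obtain $1/(N\mathsf p)=O_P(1)$.

\medskip\noindent
\emph{Step 4: the upper bound on $\mathsf p$.} Since $\mathsf p\le1$, we may assume that $N\to\infty$. Let $0<\varepsilon<1$, and put
\[
\eta=N^\varepsilon\eta_1,\quad R=N^{\varepsilon/4},\quad \theta=N^{2\varepsilon-1},\quad \mathcal Z=\{\xi_a+r\eta+\ii\eta:\ r\in\mathbb Z,\ |r|\eta\le R\omega\}.
\]
Then $|\mathcal Z|\le3nN^{-3\varepsilon/4}$ and $\sum_{z\in\mathcal Z}\chi_z\le C$. It suffices to show that $\Pb(\mathsf p>4\theta)\to0$. The sum of $\psi_\nu(i)^2$ over $|E_\nu-\re z|\le\eta$ is at most $2\chi_z(\Sigma)_{ii}$. So its terms larger than $4\theta$ add up to at most $4(\chi_z(\Sigma)_{ii}-\theta)_+$. By Step 1,
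\begin{equation}\label{eq:heavy}
\Pb(\mathsf p>4\theta)\le\frac Cn\,\Ex\sum_{i\in C_a}\sum_{z\in\mathcal Z}(\chi_z(H)_{ii}-\theta)_++o(1).
\end{equation}
Call $z$ \emph{rich} if $n\tr(Z^\top\chi_z(H)Z)\ge N^{\varepsilon/2}$, and \emph{poor} otherwise.

We first treat the poor points. Fix a small $t>0$, and delete $r=\lceil tn\rceil$ rows of $Z$. The squared distance of a remaining row to the span of the others is the quadratic form of an independent projection of rank at least $r$. So it exceeds $cr/n^2$ w.o.p. The inverse squares of these distances and the inverse squares of the singular values have the same sum \cite[Lemma A.4]{TV}. By interlacing, $nZZ^\top$ then has at most $Ctn$ eigenvalues below $2t^2$. A unit vector $\phi$ with $n\|Z^\top\phi\|^2<t^2$ has at least half of its mass in the corresponding eigenspace. Hence at most $Ctn$ vectors of an orthonormal eigenbasis of $H$ have this property, and
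\[
\sum_{z\text{ poor}}\tr\chi_z(H)\le t^{-2}N^{\varepsilon/2}|\mathcal Z|+Ctn .
\]
Since $t$ is arbitrary, the poor points contribute $o(1)$ to \eqref{eq:heavy}.

Now fix $i$. The sum over rich points is bounded, so it suffices to show that it tends to $0$ in probability. The points with $|\re z-u_i'|>2N\eta_2$ contribute $o(1)$ in probability, by \eqref{eq:loc}. By \eqref{eq:rel}, we may assume that $\chi_z(H)\le4\chi_z(\tilde H)$ for all $z\in\mathcal Z$. Write
\[
\eta\im\mathcal S(z)=Z_iQ_zZ_i^\top,\qquad Q_z=O^\top\chi_z(H')O,\qquad \|Q_z\|\le C/n .
\]
The matrices $\chi_z(\tilde H)$ and $\chi_z(H')\oplus0$ differ by rank at most $2$. Also, $\Sigma^{(i)}\ge c\,\Id$ w.o.p., by \eqref{eq:exact}. So every rich point satisfies $n\tr Q_z\ge cN^{\varepsilon/2}$, a condition that does not involve row $i$. Under this condition, the form $Z_iQ_zZ_i^\top$ has conditional mean $\mathsf m_z\ge cn^{-2}\tr Q_z$ and conditional variance at most $CN^{-\varepsilon/2}\mathsf m_z^2$.

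Apply \eqref{eq:dens} with $F=(Z_iQ_zZ_i^\top/\mathsf m_z-1)^p$. The probability that the form falls below $\mathsf m_z/2$ at some such point with $|\re z-u_i'|\le2N\eta_2$ is at most
\[
C_p|\mathcal Z|(N\eta_2/\omega)N^{-p\varepsilon/2}+o(1)\le C_pN^{2-p\varepsilon/2}+o(1).
\]
This tends to $0$ for large $p$. On the complementary event, \eqref{eq:schur} gives at these points
\[
\chi_z(H)_{ii}\le4\eta/\im\mathcal S(z)\le C\eta^2n^3N^{-\varepsilon/2}=CN^{3\varepsilon/2-1}<\theta ,
\]
so they contribute nothing. This completes the proof. \qed

\section{Elimination of distant sites}\label{app:elim}

From now on $\kappa=10^{-3}$. The letter $L$ denotes one of the scales $L_r$, and $\ell=\sqrt L$ is the preceding scale.

An \emph{array} consists of the following data:
\begin{itemize}
\item a locally finite family of real points $x_j$, indexed by \emph{sites} $j\ge1$, and an extra index $0$ with $x_0=0$;
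\item a real symmetric matrix $Y$ with zero diagonal and $Y_{0j}=1$ for all sites $j$;
\item real numbers $h_L$ such that $h_\ell-h_L=\sum_{\ell<|x_j|\le L}1/x_j$.
\end{itemize}
Let $I_L$ be the set of indices with $|x_j|\le L$, including $0$. Let $\Pi$ be the projection onto the sites, and $\Lambda=\tau^2\Pi+(\Id-\Pi)$. Define
\[
T^\circ_L(z)=\big(\diag(x)+Y-z\Pi-h_L\Lambda\big)\big|_{I_L}.
\]
An \emph{$L$-approximant} at $z$ is a complex symmetric matrix $T$ with $\|T-T_L^\circ(z)\|_{\max}\le L^{-1/6}$. Put
\[
f_1(x)=1_{|x|\le L}/\max(|x|,\ell),\qquad f_2(x)=1_{\ell<|x|\le L}/x .
\]
The array is \emph{good} at $L$ if, for all $i,l\in I_L$ and $f\in\{f_1,f_2\}$,
\begin{gather}
\sum_{j\ge1}f_1(x_j)\le L^\kappa,\qquad |Y_{il}|\le L^\kappa,\qquad |h_L|\le L^\kappa,\label{eq:G1}\\
\Big|\sum_{j\ge1}Y_{ij}Y_{jl}f(x_j)-\Lambda_{il}\sum_{j\ge1}f(x_j)\Big|\le L^{-1/5}.\label{eq:G2}
\end{gather}

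\begin{lemma}\label{lem:step}
Let $L$ exceed a constant depending only on $\tau$. Suppose that the array is good at $L$, that $|z|\le L^\kappa$, and that $T$ is an $L$-approximant. Put $I=I_\ell$ and $J=I_L\setminus I$.
\begin{itemize}
\item[(a)] $T_{JJ}$ is invertible. Both $T_{JJ}^{-1}$ and $P=T_{IJ}T_{JJ}^{-1}$ have norm at most $L^{-1/12}$. The rows of $(\Id,-P)$ have $\ell^1$ norm at most $L^{3\kappa}$.
\item[(b)] The \emph{reduction} $T_{II}-PT_{JI}$ is an $\ell$-approximant.
\item[(c)] On $L$-approximants, reduction is $L^{6\kappa}$-Lipschitz for $\|\cdot\|_{\max}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\diag(f_1(x_j))$ on $I_L$, so that $\tr D\le2L^\kappa$. For any $Q$ we have $\|D^{1/2}QD^{1/2}\|\le\|Q\|_{\max}\tr D$. By \eqref{eq:G2}, $YDY$ equals $\Lambda\sum_jf_1(x_j)$ up to entries of size $2L^{-1/5}$. Hence $\|D^{1/2}YD^{1/2}\|^2\le CL^{-1/5+\kappa}$. Adding the remaining terms of $T$, we get
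\[
\|D^{1/2}(T-\diag(x))D^{1/2}\|\le\theta:=L^{-1/10+\kappa}.
\]
On $J$, the matrix $D\diag(x)$ is diagonal with entries $\pm1$. Therefore
\[
T_{JJ}^{-1}=\diag(1/x_j)+D^{1/2}QD^{1/2},\qquad\|Q\|\le2\theta .
\]
This gives $\|T_{JJ}^{-1}\|\le2/\ell$. Since $D=\ell^{-1}\Id$ on $I$, it also gives $\|P\|\le2\theta$. For $i\in I$ we have $\|T_{iJ}D^{1/2}\|\le2L^{3\kappa/2}$. So the rows of $P$ have $\ell^1$ norm at most $4L^{2\kappa}$, which proves (a).

The same bounds and \eqref{eq:G2} yield, for $i,l\in I$,
\[
(PT_{JI})_{il}=\sum_{j\in J}\frac{Y_{ij}Y_{jl}}{x_j}+O(\theta L^{3\kappa}+L^{-1/6+2\kappa})=(h_\ell-h_L)\Lambda_{il}+O(L^{-1/10+4\kappa}).
\]
Since $\ell^{-1/6}=L^{-1/12}$, this proves (b). Finally, the reductions of two symmetric matrices $T$ and $T'$ differ by $(\Id,-P)(T-T')(\Id,-P')^\top$, which proves (c).
\end{proof}

\begin{proposition}\label{prop:det}
Consider an infinite array that is good at all large scales.
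\begin{itemize}
\item[(a)] For large $r$ and $|z|\le L_r^\kappa$, the iterated reduction of $T^\circ_L(z)$ to $I_{L_r}$ converges uniformly, as $L\to\infty$, to a matrix $T_r(z)$. This matrix is analytic in $z$, real for real $z$, and invertible for $\im z>0$.
\item[(b)] For $\im z>0$, $T_r(z)^{-1}$ converges in norm to a compact operator $\mathcal R(z)$, whose restriction to $I_{L_r}$ is $T_r(z)^{-1}$.
\item[(c)] Let a sequence of arrays converge to the given one: for each $L$, the sets $I_L$ eventually agree, and $x|_{I_L}$, $Y|_{I_L}$ and $h_L$ converge. Suppose that the $n$-th array is good at $L_r$ for $r_0<r\le r_n$, where $r_0$ is fixed and $r_n\to\infty$. If $T^n$ is an $L_{r_n}$-approximant for it at $z$, with $\im z>0$, then $(T^n)^{-1}\to\mathcal R(z)$ in norm.
\end{itemize}
\end{proposition}

\begin{proof}
The product of all scales up to $L$ is at most $L^2$. By Lemma \ref{lem:step}(c), the reductions of two $L$-approximants to $I_{L_r}$ thus differ by at most $2L^{-1/6+12\kappa}$ in $\|\cdot\|_{\max}$. With Lemma \ref{lem:step}(b), this gives the convergence in (a). The limit $T_r$ is an $L_r$-approximant, and it is the reduction of $T_{r+1}$. In the setting of (c), the same bound shows that the reduction of $T^n$ to $I_{L_r}$ tends to $T_r(z)$: compare at a fixed scale $L$, let $n\to\infty$, and then let $L\to\infty$.

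The inequality $\im(u^*Tu)\le-\im z\,\|\Pi u\|^2$ holds for $T^\circ_L(z)$ and is preserved by Schur complements. So the kernel of $T_r(z)$ lies in the span of $\mathbf e_0$. But $(T_r)_{j0}$ is close to $1$ for every site $j\in I_{L_r}$, so the kernel is trivial.

If $T'$ is the reduction of an $L$-approximant $T$ and is invertible, block inversion shows that $T'^{-1}$ is the restriction of $T^{-1}$. With Lemma \ref{lem:step}(a), it also gives
\[
\|T^{-1}-T'^{-1}\oplus0\|\le3L^{-1/12}(1+\|T'^{-1}\|).
\]
These factors are summable over the scales. This proves (b). It also makes the tails in (c) small uniformly in $n$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Complete $(x,Y)$ to the \emph{Poisson array} by setting $h_L=h+\lim_R\sum_{L<|x_j|\le R}1/x_j$. This martingale limit has mean $h$ and variance $2\rho/L$. By Markov's and Chebyshev's inequalities, the bounds $|I_L|\le L^2$, $\sum_jf_1(x_j)\le L^\kappa$ and $|h_L-h|\le L^{-1/5}$ fail with probability $O(L^{-c})$. Given such points, the expressions in \eqref{eq:G2} are Gaussian polynomials of degree at most two, with mean $O(1/\ell)$ and variance $O(L^\kappa/\ell)$. By a union bound and the Borel--Cantelli lemma, the array is almost surely good at all large scales.

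For a scale $R$, let $T^R(z)$ be $T^\circ_R(z)$ with $h_R$ replaced by $h$. For large $R$ it is an $R$-approximant, and the site block of its inverse is $(\mathcal H_R-z)^{-1}$. By Proposition \ref{prop:det}(c), this block converges to $G_{\rho,h,\tau}(z):=\Pi\mathcal R(z)\Pi$. A compact norm limit of resolvents of symmetric matrices has the stated spectral form. Its rank is infinite because every $T_r(z)^{-1}$ is a restriction of $\mathcal R(z)$.
\end{proof}

\section{The local limit}\label{app:limit}

Here we prove Theorem \ref{thm:limit}. The \emph{network array} has the neurons of $C_a$ as its sites, with
\[
x_i=n^{3/2}\big(v_i-y(1-y)-2\Gamma_{ia}/n\big),\qquad Y=n^{3/2}d_0(Z\bar VZ^\top),\qquad h_L=\sum_{|x_j|>L}1/x_j .
\]
In the theorem, the neurons of $C_a$ come first, by increasing $|x_i|$. Let $d_n=1-2y$, so that $d_n\to d$ and $\sqrt n\,d\,(y-\bar m_a)\to e$. By Lemma \ref{lem:exp}(a),
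\begin{equation}\label{eq:xg}
x_i/n=d\sqrt n\,g_i-e_n+O_\prec(n^{-1/2}).
\end{equation}
Let $L_{r_n}\le n^{2.2}$ be the first scale above $n^{1.1}$. W.o.p., $I_{L_{r_n}}$ contains all sites. Finally, put $\rho^{(n)}=\rho_0(1+2\re\vartheta_n)$ and $h^{(n)}=h_0+2\pi\rho_0\im\vartheta_n$.

\medskip\noindent
\emph{Step 1: clamping.} Let $S\subset C_a$ have bounded size. Define $\hat m$ by $\hat m_i=y$ on $S$ and $\hat m_j=\lambda+B_j\hat m$ off $S$. It depends only on the rows outside $S$. For $j\in C_a\setminus S$, define $\hat x_j$ as $x_j$ with $\hat m$ in place of $m$. Define $\hat\Phi_n$, $\hat\vartheta_n$ and $\hat h^{(n)}$ in the same way. For $i\in S$, put
\[
\hat x_i=n^{3/2}\big(d_n(\lambda+B_i\hat m-y)-2\Gamma_{ia}/n\big).
\]
Up to a deterministic constant, $\hat x_i=d_n\sqrt n\langle w_i,\mathbf c\rangle$, where $\mathbf c-\hat m$ is a deterministic vector with entries $O(1/n)$.

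Off $S$ we have $m-\hat m=B(m-\hat m)$. The rows of $B$ have $\ell^1$ norm at most $1/2$, so every coordinate of $B(m-\hat m)$ is at most $(C/n)\sum_{l\in S}|m_l-y|$ in absolute value. Also, $v_l-y(1-y)=d_n(m_l-y)-(m_l-y)^2$, where $m_l-y\prec n^{-1/2}$. Hence $n^{3/2}|m_l-y|\le C(|x_l|+n^{\kappa/2})$ w.o.p. It follows that w.o.p., for $j\notin S$ and $i\in S$,
\begin{equation}\label{eq:clamp}
|x_j-\hat x_j|\le\Delta_S:=\frac Cn\Big(n^{\kappa/2}+\sum_{l\in S}|x_l|\Big),\qquad |x_i-\hat x_i|\le n^{-0.49}\Big(1+\sum_{l\in S}|x_l|\Big).
\end{equation}
Furthermore, $\Phi_n-\hat\Phi_n\prec n^{-1/2}$, and $\mathbf c$ satisfies the hypothesis of Lemma \ref{lem:four}. Take $S=\{i\}$. Up to negligible events, part (c) of that lemma gives
\begin{equation}\label{eq:slab}
\Ex_i\big[|F|^2;\ x_i\in J\big]\le C\frac{|J|}n\,\Ex_i|F|^2\qquad\text{if }|J|\ge1+n^{-0.49}\sup_{x\in J}|x| .
\end{equation}

\medskip\noindent
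\emph{Step 2: Poisson points and Gaussian couplings.} For $i\in S$, put $\zeta_i=\langle w_i-\Ex w_i,\mathbf c-\bar m\rangle$. Then
\[
\hat x_i/(d_n\sqrt n)=\langle w_i,\bar m\rangle+\hat\Phi_n+\zeta_i,
\]
and $t\langle w_i,\bar m\rangle\in2\pi\mathbb Z$ for every $t\in\mathcal L$. By Lemma \ref{lem:exp}(a),
\[
\sum_{j\in C_b}(\mathbf c_j-\bar m_b)\prec1,\qquad \sum_{j\in C_b}(\mathbf c_j-\bar m_b)^2=\alpha_bs_b^2+O_\prec(n^{-1/2}).
\]
Condition on the rows outside $S$. After centring, the variables $\hat x_i/n$, $\zeta_i$ and $Y_{ij}$, with $i,j\in S$, are sums over the columns of independent terms of size $O_\prec(n^{-1/2})$. By the last display, they are asymptotically uncorrelated. By Lindeberg's theorem they converge, with all moments, to independent variables with laws $\mathcal N(-e,d^2s_a^2)$, $\mathcal N(0,\varsigma^2)$ and $\mathcal N(0,\tau^2)$.

Let $F$ be a polynomial in $Y|_S$, and let $\bar F$ be its limiting Gaussian mean. For $t_i=t_i^0+u_i/\sqrt n$ with fixed $t_i^0\in\mathcal L$, we obtain, locally uniformly in $u$,
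\begin{equation}\label{eq:cf}
\Ex_S\Big[F\prod_{i\in S}\ee^{\ii t_i\hat x_i/(d_n\sqrt n)}\Big]=\bar F\prod_{i\in S}\ee^{\ii t_i^0\hat\Phi_n-(t_i^0\varsigma)^2/2}\,\ee^{-\ii u_ie/d-(u_is_a)^2/2}+o(1).
\end{equation}
The other frequencies are negligible. Indeed, the left side is at most $C\prod_i\ee^{-D(t_i)/4}$ by Lemma \ref{lem:four}(b). By part (a) of that lemma, $\sqrt n\int_{R\le|t|\le K\sqrt n}\ee^{-D(t)/4}dt$ tends to $0$ as $R\to\infty$, uniformly in $n$. For $|t|\le R$, \eqref{eq:Dlow} gives $D(t)\ge c_Rn\dist(t,\mathcal L)^2-C_R$.

Let $\phi_i$ be integrable functions with compactly supported Fourier transforms. By Fourier inversion, w.o.p.
\begin{equation}\label{eq:llt}
(\alpha_an)^{|S|}\,\Ex_S\Big[F\prod_{i\in S}\phi_i(\hat x_i)\Big]=\bar F\prod_{i\in S}\Big(\rho_0(1+2\re\hat\vartheta_n)\int\phi_i\Big)+o(1).
\end{equation}
We use the usual device of local limit theorems \cite[Chapter 10]{Bre}: take $\phi_i(x)=\phi(x)\ee^{\ii\theta_ix}$ with one strictly positive $\phi$. Since Gaussian laws are determined by their moments, \eqref{eq:llt} extends to bounded continuous functions of $(\hat x|_S,Y|_S)$ with compact support in $\hat x$. We may also multiply by a continuous function of $\hat\vartheta_n$ and take expectations. By Step 1, we may then remove the hats.

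We have now shown that all factorial moment measures converge. By inclusion--exclusion, $(\vartheta_n,x,Y)$ restricted to any bounded window converges in law to $\vartheta$, a Poisson process of intensity $\rho$, and independent Gaussian couplings.

\medskip\noindent
\emph{Step 3: the sums $h_L$.} We show that
\begin{equation}\label{eq:h}
\Ex|h_L|\le C\ \text{ for }L\le L_{r_n},\qquad \lim_{L\to\infty}\limsup_{n\to\infty}\Pb(|h_L-h^{(n)}|>t)=0\ \text{ for }t>0 .
\end{equation}
Let $\chi$ be smooth and even, supported in $[-1,1]$, and equal to $1$ near $0$. Define
\[
\mathfrak g(x)=\int_0^\infty\chi(L\theta)\sin(\theta x)\,d\theta .
\]
Then $|\mathfrak g(x)|\le C/(L+|x|)$ and $|\mathfrak g'(x)|\le C/(L^2+x^2)$. The function $1_{|x|>L}/x-\mathfrak g(x)$ is odd and bounded by $CL^2/(L+|x|)^3$. By \eqref{eq:slab}, its sum over the $x_j$ is bounded in $L^1$. For fixed $L$, that sum converges in law to a centred Poisson sum of variance $O(1/L)$. It thus suffices to control $\Xi=\sum_j\mathfrak g(x_j)-h^{(n)}$.

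Clamp $S=\{i\}$. By Lemma \ref{lem:four}, $\alpha_an\,\Ex_i\mathfrak g(\hat x_i)$ is w.o.p.\ bounded uniformly in $L$. For fixed $L$, it equals $\hat h^{(n)}+o(1)$ by \eqref{eq:cf}. Indeed, the half peak at $t^0=0$ contributes $h_0$, and each $t^0\in\mathcal L$ with $t^0d>0$ contributes $2\pi\rho_0\im\ee^{\ii t^0\hat\Phi_n-(t^0\varsigma)^2/2}$.

The variable $\Xi_i=\sum_{j\ne i}\mathfrak g(\hat x_j)-\hat h^{(n)}$ does not depend on row $i$. Let $Q=\sum_j(L^2+x_j^2)^{-1}$, so that $\Ex Q\le C/L$. Writing $\Delta_i=\Delta_{\{i\}}$, we get from \eqref{eq:clamp}
\[
|\Xi-\Xi_i|\le|\mathfrak g(x_i)|+C\Delta_i(1+\Delta_i)^2Q+n^{-1/3}.
\]
By \eqref{eq:xg} and the independence of the $g_i$, w.o.p.\ the $x_i/n$ have a bounded fourth empirical moment, and at most $Cn^{2/3}$ points satisfy $|x_i|\le n^{2/3}$. Hence $\sum_i(|\mathfrak g(x_i)|+1/n)\Delta_i(1+\Delta_i)^2\le C$ w.o.p. Let $\phi(t)$ be $t$ truncated to $[-1,1]$, and write
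\[
\Ex\min(\Xi^2,|\Xi|)=\sum_{i\in C_a}\Ex\Big[\Big(\mathfrak g(x_i)-\frac{h^{(n)}}{\alpha_an}\Big)\phi(\Xi)\Big].
\]
In the $i$-th term, replace $\Xi$, $x_i$ and $h^{(n)}$ by $\Xi_i$, $\hat x_i$ and $\hat h^{(n)}$. By the bounds above, the total cost is at most $C/L+Cn^{-1/3}\log n$. Then integrate over row $i$. We find that $\Ex\min(\Xi^2,|\Xi|)$ is bounded uniformly in $L$, and is at most $C/L+o(1)$ for fixed $L$. This proves \eqref{eq:h}.

By Steps 2 and 3, the network array, including the numbers $h_L$, converges in law to the Poisson array with parameters $(\rho,h,\tau)$.

\medskip\noindent
\emph{Step 4: goodness.} We show that the network array is good at each $L\le L_{r_n}$ with probability at least $1-CL^{-c}$. Note that $n^{-0.49}\le L^{-0.22}$. By \eqref{eq:slab}, \eqref{eq:h} and Markov's inequality, we may assume that $\sum_jf_1(x_j)\le L^\kappa$, that $|h_L|\le L^\kappa$, and that at most $L^2$ points satisfy $|x_j|\le4L$. We may also assume that, for $f\in\{f_1,f_2\}$,
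\begin{equation}\label{eq:osc}
\sum_j\ \sup_{|t|\le L^\kappa}|f(x_j+t)-f(x_j)|\le L^{-0.21}.
\end{equation}
Indeed, by \eqref{eq:slab} the left side has mean at most $C(L^\kappa/\ell+n^{-0.49})$, including the contribution of the jumps of $f$.

Clamp $S=\{i\}$. If $|x_i|\le L$, then $\Delta_i\le L^\kappa$ for large $L$, because $x_i\prec n$. For $l=0$, and for sites $l\ne i$ with $|\hat x_l|\le3L$, consider
\[
F_1=Y_{il},\qquad F_2=\sum_{j\ne i}Y_{ij}Y_{jl}f(\hat x_j),\qquad F_3=\sum_{j\ne i}Y_{ij}^2f(\hat x_j),
\]
with sums over sites. These are polynomials in row $i$. The list of polynomials depends only on the other rows, and we need it only when its length is at most $CL^2$. Apply \eqref{eq:slab} to their high centred powers. Outside an event of probability $C_pL^{3-p\kappa}\le C/L$, for every $i$ with $|x_i|\le L$, each of them lies within $L^{\kappa/2}$ conditional standard deviations of its conditional mean.

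The vector $(Y_{ij})_{j\ne i}$, indexed by sites, is the image of $w_i-\Ex w_i$ under an independent matrix of bounded norm. So $F_1$ has bounded standard deviation, and $|Y_{il}|\le L^\kappa$ whenever $|x_i|\le L$ and $|x_l|\le2L$. This completes \eqref{eq:G1}. By \eqref{eq:osc}, $\sum_jf(\hat x_j)^2\le2L^\kappa/\ell$. So the standard deviations of $F_2$ and $F_3$ are at most $CL^{-1/4+3\kappa/2}$. Moreover, $\Ex_iF_2=0$ and $\Ex_iY_{ij}^2=\tau^2+O_\prec(n^{-1/2})$. By \eqref{eq:osc}, removing the hats costs at most $CL^{2\kappa-0.21}$, and the missing term $j=i$ costs $O(1/\ell)$. This proves \eqref{eq:G2} when $i$ is a site. The case $i=l=0$ is an identity, and the remaining case follows by symmetry.

\medskip\noindent
\emph{Step 5: from $\Sigma$ to the array.} Let $C'$ be the complement of $C_a$, and let $z_n=E^{(n)}+n^{-3/2}z$. By Lemma \ref{lem:exp}, $\|\Sigma-\bar\Sigma\|\prec n^{-1/2}$. The spectrum of $\bar\Sigma_{C'C'}$ consists of the $\xi_b$ with $b\ne a$ and of the eigenvalues of $\mathcal K^{(a)}$. By regularity, $Q=(\Sigma_{C'C'}-z_n)^{-1}$ has bounded norm w.o.p.

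For $i\in C_a$, write $\Sigma_{C'i}=\mathbf r+\mathbf r_i$, where $\mathbf r$ has entries $(\Psi_{ab}+\Gamma_{ja})/n$ for $j\in C_b$. By Lemma \ref{lem:exp}(c), $\|\mathbf r\|\le Cn^{-1/2}$ and $\|\mathbf r_i\|\prec1/n$. By the same lemma, the Schur complement of $\Sigma-z_n$ on $C_a$ has entries
\[
n^{-3/2}(\diag(x)+Y-z)_{ij}+(\theta+\theta_i+\theta_j)/n+O_\prec(n^{-2}),
\]
where $\theta=\Psi_{aa}-n\mathbf r^\top Q\mathbf r$ and $\theta_i=\Gamma_{ia}-n\mathbf r_i^\top Q\mathbf r\prec n^{-1/2}$. Schur's formula for $\mathcal K-\xi_a$ gives, w.o.p.,
\[
\alpha_a\theta=\det(\mathcal K-\xi_a)/\det(\mathcal K^{(a)}-\xi_a)+o(1),
\]
which is bounded away from zero. Put $\varphi_i=1+\theta_i/\theta$, so that $\theta+\theta_i+\theta_j=\theta\varphi_i\varphi_j+O_\prec(1/n)$. Let $G$ be the resolvent in the theorem. Its block $G_{C_aC_a}$ is then the site block of the inverse of
\[
T^n=\begin{pmatrix}\diag(x)+Y-z+\mathcal E&\varphi\\ \varphi^\top&-1/(\sqrt n\,\theta)\end{pmatrix},\qquad \|\mathcal E\|_{\max}\prec n^{-1/2}.
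\]
W.o.p.\ $h_{L_{r_n}}=0$, so $T^n$ is an $L_{r_n}$-approximant.

By Skorokhod's representation, we may assume that the arrays converge almost surely. By Step 4, the $n$-th array is good at all $L_r$ with $r_0<r\le r_n$, except with probability $CL_{r_0}^{-c}$. Apply Proposition \ref{prop:det}(c) along those $n$ for which this holds, and let $r_0\to\infty$. We get $(T^n)^{-1}\to\mathcal R(z)$ in probability, and hence $G_{C_aC_a}\to G_{\rho,h,\tau}(z)$.

It remains to bound the other blocks,
\[
G_{C'C_a}=-Q\Sigma_{C'C_a}G_{C_aC_a},\qquad G_{C'C'}=n^{-3/2}Q-G_{C'C_a}\Sigma_{C_aC'}Q .
\]
We have $\|\Sigma_{C'C_a}-\mathbf r\varphi^\top\|\prec n^{-1/2}$. The last row of $T^n$ gives $\|\varphi^\top G_{C_aC_a}\|\le Cn^{-1/2}\|(T^n)^{-1}\|$. So both blocks tend to $0$ in norm, which completes the proof. \qed

\section{Properties of the limit}\label{app:crit}

Here we prove Theorem \ref{thm:crit}. The cutoff $R$ runs over the scales. Let $G^R(z)=(\mathcal H_R-z)^{-1}$, and let $T^R(z)$ be as in the proof of Proposition \ref{prop:exist}.

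\medskip\noindent
\emph{Proof of (a).} By Schur's formula, $G^R_{jj}(z)=1/(x_j-z')$, where $\im z'>0$ and $z'$ does not depend on $x_j$. Mecke's formula for the Poisson process then gives $\Ex\im\tr G^R(z)\le\pi\rho$. So the eigenvalues of $\mathcal H_R$ have intensity at most $\rho$. (If $h=0$, configurations with no point other than the added ones contribute zero, here and below.)

Let $z=t+\ii s$, and let $\mathsf N_R$ be the number of eigenvalues in $(t-s,t+s)$. Their spectral projection is at most $2s\im G^R(z)$. Summing its principal $2\times2$ minors, we obtain
\[
\mathsf N_R(\mathsf N_R-1)\le4s^2\sum_{i\ne j}\det\big(\im G^R(z)|_{\{i,j\}}\big).
\]
Apply Mecke's formula with two added points $x,x'$. Their block of the resolvent is $(\diag(x,x')+A-\ii Q)^{-1}$. Here $A$ and $Q$ are real and symmetric, do not depend on $x,x'$, and are given by
\[
A-\ii Q=\begin{pmatrix}0&Y'\\Y'&0\end{pmatrix}-(z+\tau^2h)\Id-\big(\mathbf y_i^\top T^R(z)^{-1}\mathbf y_j\big)_{i,j\le2}.
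\]
The variable $Y'$ is $\mathcal N(0,\tau^2)$. The vectors $\mathbf y_1,\mathbf y_2$ have entry $1$ at index $0$ and independent $\mathcal N(0,\tau^2)$ entries on the sites. The matrix $Q$ is positive definite. With $w=A_{12}-\ii Q_{12}$, integrating first in $x$ and then in $x'$ gives
\begin{align*}
\iint_{\mathbb R^2}\frac{\det Q\ dx\,dx'}{|\det(\diag(x,x')+A-\ii Q)|^2}
&=\int\frac{\pi\det Q\ dx'}{Q_{11}(x'^2+Q_{22}^2)+x'\im w^2+Q_{22}\re w^2}\\
&=\pi^2\Big(\frac{\det Q}{Q_{11}Q_{22}+A_{12}^2}\Big)^{1/2}.
\end{align*}
The integrand on the left is the determinant of the imaginary part of the block. The result is at most $\pi^2\min(1,\tr Q/(2|A_{12}|))$.

Let $\phi(u)=\Ex\min(1,u/|Y'|)$. This function is concave and increasing, is bounded by $1$, and tends to $0$ with $u$. The entry $A_{12}$ is $Y'$ plus an independent shift, and a shift can only decrease the expectation defining $\phi$. Averaging over $Y'$, and then over $\mathbf y_1,\mathbf y_2$ by Jensen's inequality, we get
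\begin{equation}\label{eq:minami}
\Ex\,\mathsf N_R(\mathsf N_R-1)\le4\pi^2\rho^2s^2\ \Ex\,\phi\big(s+\im T^R(z)^{-1}_{00}+\tau^2\im\tr G^R(z)\big).
\end{equation}
There is an eigenvalue within $\sqrt s$ of $t$ with probability at most $2\rho\sqrt s$. The other eigenvalues contribute at most $2\rho\sqrt s$ to $\Ex\im\tr G^R(z)$. So $\im\tr G^R(z)\to0$ in probability as $s\to0$, uniformly in $R$.

As $R\to\infty$, the entry $T^R(z)^{-1}_{00}$ tends to $\mathcal R(z)_{00}$. By Proposition \ref{prop:det}, this function is meromorphic and real on the real axis. For almost every $t$, its imaginary part at $t+\ii s$ therefore tends to $0$ almost surely as $s\to0$. By Fatou's lemma and \eqref{eq:minami}, the limiting count $\mathsf N$ satisfies $\Ex\,\mathsf N(\mathsf N-1)\le Cs^2\epsilon(t,s)$, where $\epsilon\le1$ and $\epsilon(t,s)\to0$ for almost every $t$.

A pair of eigenvalues at distance at most $s$ is counted for a set of $t$ of length at least $s$. Integrating over $t$ and using dominated convergence gives the bound $o(s)$. For a Poisson process, the expected number of such pairs in an interval of positive mass is at least $cs$. This proves (a).

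\medskip\noindent
\emph{Proof of (b).} Constants may now be random. Let $(E,\psi)$ be a normalized eigenpair of the limit. Since $E$ is simple, $(E,\psi)$ is a limit of eigenpairs $(E_R,\psi_R)$ of $\mathcal H_R$. The vector $\tilde\psi_R=(E_R-\ii)T^R(\ii)^{-1}\psi_R$ extends $\psi_R$ to the index $0$ and lies in the kernel of $T^R(E_R)$. It converges to an extension $\tilde\psi$ of $\psi$.

The restriction of $\tilde\psi_R$ to $I_L$ lies in the kernel of the reduction of $T^R(E_R)$ to $I_L$. So it is obtained from its restriction to $I_\ell$ by applying $(\Id,-P)^\top$. By Lemma \ref{lem:step}, letting $R\to\infty$,
\[
\sum_{j\in I_L}|\tilde\psi(j)|\le CL^{6\kappa},\qquad \big\|T^\circ_L(E)\,\tilde\psi|_{I_L}\big\|_\infty\le CL^{-1/6+6\kappa}.
\]
Thus, uniformly over the sites $j\in I_L$,
\begin{equation}\label{eq:row}
x_j\psi(j)=-\sum_{l\in I_L}Y_{jl}\tilde\psi(l)+(E+\tau^2h_L)\psi(j)+o(1).
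\end{equation}
In particular, $|x_j\psi(j)|\le CL^{7\kappa}$. Since $|x_j|\sim j/(2\rho)$, taking the first scale above $|x_j|$ gives $|\psi(j)|\le Cj^{-1+14\kappa}$.

Let $Y^{[J]}$ be the restriction of $Y$ to $\{0,\dots,J\}$. Almost surely, $\|Y^{[J]}\|\le C\sqrt J$ for all $J$. Take the $\ell^2$ norm of \eqref{eq:row} over $j\le J$, with $L$ the first scale above $|x_J|$. A dyadic block $u<l\le2u$ contributes at most $C\sqrt u\cdot u^{-1/2+14\kappa}$. So all the indices $l>J$ together contribute $O(J^{28\kappa})$, and
\[
\Big(\sum_{j\le J}x_j^2\psi(j)^2\Big)^{1/2}=\|\Pi Y^{[J]}\tilde\psi\|+o(\sqrt J).
\]
For a fixed finitely supported vector $\phi$, the law of large numbers gives $J^{-1}\|\Pi Y^{[J]}\phi\|^2\to\phi(0)^2+\tau^2\|\Pi\phi\|^2$. By density and the norm bound, this holds almost surely for all $\phi\in\ell^2$ at once. Hence $\sum_{j\le J}x_j^2\psi(j)^2\sim(\tau^2+\tilde\psi(0)^2)J$. Summation by parts now gives
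\[
J\sum_{j>J}\psi(j)^2\longrightarrow4\rho^2\big(\tau^2+\tilde\psi(0)^2\big),
\]
which proves (b). \qed

\begin{thebibliography}{99}
\bibitem{ASW} M. Aizenman, M. Shamis and S. Warzel. Resonances and partial delocalization on the complete graph. \emph{Ann. Henri Poincar\'e} 16 (2015).
\bibitem{AW} M. Aizenman and S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. \emph{Probab. Theory Related Fields} 163 (2015).
\bibitem{BFS} V. Bach, J. Fr\"ohlich and I. M. Sigal. Renormalization group analysis of spectral problems in quantum field theory. \emph{Adv. Math.} 137 (1998).
\bibitem{Ben} L. Benigni. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. arXiv:1711.07103.
\bibitem{BGS} E. Bogomolny, U. Gerland and C. Schmit. Singular statistics. \emph{Phys. Rev. E} 63 (2001).
\bibitem{Bre} L. Breiman. \emph{Probability}. Addison-Wesley, 1968.
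\bibitem{CO} J. Chevallier and G. Ost. Community detection for binary graphical models in high dimension. arXiv:2411.15627.
\bibitem{CEH} G. Cipolloni, L. Erd\H os and J. Henheik. On a Rosenzweig--Porter-type model. arXiv:2607.02446.
\bibitem{CAL} D. G. Clark, L. F. Abbott and A. Litwin-Kumar. Dimension of activity in random neural networks. arXiv:2207.12373.
\bibitem{CFIOP} T. H. N. Coelho, D. Figueiredo, G. Iacobelli, G. Ost and C. C. Pinto. First and second order firing statistics of large neuronal networks with community structure. arXiv:2610.41706.
\bibitem{FSS} Y. V. Fyodorov, M. Shcherbina and T. Shcherbina. Eigenvector occupation statistics and extremes in the Rosenzweig--Porter model. arXiv:2611.12858.
\bibitem{Gar} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{HS} Y. Hu and H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. \emph{PLoS Comput. Biol.} 18 (2022).
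\bibitem{KKCA} V. E. Kravtsov, I. M. Khaymovich, E. Cuevas and M. Amini. A random matrix model with localization and ergodic transitions. \emph{New J. Phys.} 17 (2015).
\bibitem{KS} H. Kunz and B. Shapiro. Transition from Poisson to Gaussian unitary statistics: the two-point correlation function. \emph{Phys. Rev. E} 58 (1998).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau. Fixed energy universality of Dyson Brownian motion. \emph{Adv. Math.} 346 (2019).
\bibitem{Min} N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.} 177 (1996).
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RP} N. Rosenzweig and C. E. Porter. ``Repulsion of energy levels'' in complex atomic spectra. \emph{Phys. Rev.} 120 (1960).
\bibitem{vSW1} P. von Soosten and S. Warzel. The phase transition in the ultrametric ensemble and local stability of Dyson Brownian motion. \emph{Electron. J. Probab.} 23 (2018).
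\bibitem{vSW2} P. von Soosten and S. Warzel. Non-ergodic delocalization in the Rosenzweig--Porter model. \emph{Lett. Math. Phys.} 109 (2019).
\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38 (2010).
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Weg} F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44 (1981).
\end{thebibliography}

\end{document}
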